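\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\id}{\operatorname{id}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\ee}{\mathbb E}
\newcommand{\err}{\varepsilon}
\newcommand{\Ic}{I_{\mathrm c}}
\newcommand{\Vc}{V_{\mathrm c}}
\title{\textbf{Encoder depth and area-law violation\\[3pt]
for planar quantum codes near capacity}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

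\begin{abstract}
How complicated must a quantum code be if it is to operate close to capacity? We study this question for $n$ channel uses arranged on a square lattice, with an unrestricted decoder. Consider any finite-dimensional channel and any input state whose coherent information is positive and smaller than its entropy. We construct unassisted nearest-neighbor encoders of depth $O((\log n)^{3/4})$ that attain this coherent information and its second-order Gaussian correction, up to $O(\log n)$ qubits. We then prove a converse for every channel of positive quantum capacity that has full Choi rank or is a noisy erasure channel. If a code with a pure encoded state has gap to capacity and infidelity at most $g$, where $g\ge n^{-1/2}$ is small, then it violates the area law: some region shares $\Omega((\log(1/g))^{3/4})$ bits of mutual information with its complement per boundary edge. The converse refers to the regularized capacity and assumes no additivity, so it applies to the depolarizing channel even where its capacity is unknown. When the capacity of such a channel is single-letter, the two bounds meet. At fixed infidelity, the least encoder depth is then $\Theta((\log n)^{3/4})$, both at the second-order rate and at every gap $n^{-\gamma}$ with $0<\gamma<1/2$.
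\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
\subsection{Background and motivation}
Can a planar array of qubits prepare a nearly optimal quantum code before a signal has had time to cross the array? Without a restriction on the encoder, $n$ uses of a channel transmit
\begin{equation}\label{eq:intro-rate}
 n\Ic+\sqrt{n\Vc}\,\Phi^{-1}(\err)-O(\log n)
\end{equation}
qubits at infidelity $\err$~\cite{BDL,TBR,CanWilde}. Here $\Ic$ and $\Vc$ are the coherent information and its variance for a chosen input state, and $\Phi$ is the standard normal distribution function. Matching second-order converses have recently been obtained for the erasure channel~\cite{WildeErasure} and for low-noise channels~\cite{LowNoiseA}. The codes behind \eqref{eq:intro-rate} are random subspaces of the whole input space. The same formula, applied separately to small blocks, pays the square-root correction once per block.

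Random codes can often be replaced by short circuits~\cite{BrownFawzi}. Gullans, Krastanov, Huse, Jiang, and Flammia~\cite{Gullans} studied geometrically local random Clifford encoders for erasure noise. Their numerics and Imry--Ma arguments indicate that coding at the threshold takes depth of order $\sqrt n$ on a line and $\log n$ in three or more dimensions. They identified the plane as the marginal case and conjectured depth $O(\log n)$ there. Darmawan et al.\ gave numerical evidence at first order for Pauli noise~\cite{Darmawan}. Liu, Du, Liu, and Ma~\cite{Liu} proved that two layers of random blocks on a line, of depth $\omega(\log n)$, attain the first-order rate of the maximally mixed input for Pauli, erasure, and amplitude damping noise. They also proved a lower bound for depolarizing noise, which in the plane is $\Omega(\sqrt{\log n})$. Other lower bounds relate the entanglement or the overhead of a code to its distance or logical error rate~\cite{BLLY,BFS}. These bounds do not grow as the rate approaches capacity.

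A result for general channels faces two difficulties. First, the best input state is usually not maximally mixed. The standard construction accommodates this by conditioning a product state on the outcome of a random measurement~\cite{CanWilde}. Even if that measurement is shallow, this gives no shallow circuit for the conditioned state. Second, the quantum capacity is a regularized quantity~\cite{Devetak,DSS}. For most channels no formula or information density is available on which to base a converse.

\subsection{Summary of results}
We place the channel inputs on a $\sqrt n\times\sqrt n$ lattice, allow a constant number of qubits per site, and count layers of nearest-neighbor gates. Bob's decoder is unrestricted throughout.

Theorem~\ref{thm:achieve} concerns an arbitrary channel and an input state $\rho$ with $0<\Ic<H(\rho)$. The second inequality says only that the channel is not perfectly correctable on the support of $\rho$. The theorem attains \eqref{eq:intro-rate} for entanglement transmission with an encoder of depth
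\begin{equation}
 O\bigl((\log n)^{3/4}\bigr).
\end{equation}
It uses no classical communication or postselection. An inner code reproduces the output statistics of $\rho$ with exponentially small error, and an outer Clifford code corrects the noise. The analysis starts from the fixed-code inequality of Can and Wilde~\cite{CanWilde}, who apply Cheng's trace inequality~\cite{Cheng} before any averaging. This lets us replace their Haar average by an average over shallow circuits, without losing a constant factor in the error.

The converse concerns channels with positive quantum capacity $Q$ that either have full Choi rank or are erasure channels with erasure probability in $(0,1/2)$. Channels of full Choi rank form an open dense set. Let $\omega$ be the channel input of a code with a pure encoded state, such as the normalized projector onto a code space. Suppose the rate is at least $Q-g$ and the infidelity is at most $g$, where $g\ge n^{-1/2}$ is sufficiently small. Theorem~\ref{thm:area} and Corollary~\ref{cor:area} give a region $S$, with nonempty edge boundary $\partial S$, such that
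\begin{equation}\label{eq:intro-area}
 I(S:S^c)_\omega\ge c\,|\partial S|\,\bigl(\log(1/g)\bigr)^{3/4}.
\end{equation}
Nothing is assumed about how the code is prepared. The proof raises the noise just inside a random curve and lowers it just outside, in a way that is nearly invisible on average. The code must then move information across the curve. Besides its regularized formula, the only property of $Q$ that we use is that discarding a fraction $\theta$ of the outputs costs at least a fraction $\theta$ of the capacity.

For the same channels, Theorem~\ref{thm:depth} gives the depth bound $\Omega((\log(1/g))^{3/4})$ at every fixed infidelity. At infidelity at most $g$, it also covers encoders with measurements and global classical feedforward. When the capacity is single-letter, Corollary~\ref{cor:tight} concludes that the least depth is $\Theta((\log n)^{3/4})$ for all rates from $Q-n^{-\gamma}$ up to \eqref{eq:intro-rate}.

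The exponent $3/4$ is that of the minimax grid matching theorem of Leighton and Shor~\cite{LeightonShor,Talagrand}. Ding and Wirth showed that it also governs the planar random-field Ising model~\cite{DingWirth}. We use their form of the upper bound, and our random curve adapts the multiscale constructions in those works.

\subsection{Paper organization}
Section~\ref{sec:tools} defines the tasks and states three tools. Section~\ref{sec:achieve} proves the coding theorem, and Section~\ref{sec:area} proves the area-law violation. Section~\ref{sec:consequences} derives the depth bounds, Section~\ref{sec:examples} gives examples and limitations, and Section~\ref{sec:conclusion} concludes. The appendices prove the circuit and discrepancy lemmas.

\section{Operational setting and tools}\label{sec:tools}
\subsection{Notation}
All systems are finite dimensional, and $\log$ has base two. We write $\pi$ for a maximally mixed state, $H$ for entropy, $I(X:Y)$ for mutual information, and $I(X\rangle Y)=-H(X|Y)$. Fidelity is $F(\rho,\sigma)=\norm{\sqrt\rho\sqrt\sigma}_1^2$. The letters $c,C$ denote positive constants that do not depend on $n$ or on the code.

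Let $\cN\colon A\to B$ be a channel with Stinespring isometry $U\colon A\to BE$. For an input $\rho$, let $\rho_B,\rho_E$ be the marginals of $U\rho U^\dagger$. The coherent information and the quantum capacity~\cite{Devetak} are
\begin{equation}\label{eq:capacity}
 \Ic(\rho,\cN)\coloneqq H(\rho_B)-H(\rho_E),\qquad
 Q\coloneqq\sup_{m\ge1}\frac1m\max_\omega\Ic(\omega,\cN^{\otimes m}).
\end{equation}
The capacity is \emph{single-letter} if $m=1$ attains the supremum. The quantity $I(X\rangle Y)$ is convex in the joint state, so $\Ic$ is convex in the channel.

Measure $U\rho U^\dagger$ in eigenbases of $\rho_B$ and $\rho_E$, with outcomes $y$ and $e$, and set
\begin{equation}\label{eq:density}
 \alpha\coloneqq-\log\bra y\rho_B\ket y,\qquad
 \beta\coloneqq-\log\bra e\rho_E\ket e,\qquad Z\coloneqq\alpha-\beta.
\end{equation}
These random variables are bounded. The mean of $Z$ is $\Ic=\Ic(\rho,\cN)$. Its variance is the coherent information variance $\Vc$, because $\log\rho_{RB}$ and $\log\rho_E$ act identically on a purification of the output with reference $R$.

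The lattice is $\Lambda=\{1,\ldots,\sqrt n\}^2$, where $n$ is a perfect square. For $S\subseteq\Lambda$, let $\partial S$ be the set of edges of $\Lambda$ with exactly one endpoint in $S$. A subscript $S$ collects the systems at the sites of $S$. For numbers $(\xi_i)_{i\in\Lambda}$ we write $\xi(S)=\sum_{i\in S}\xi_i$.

\subsection{Coding tasks and encoder depth}
An \emph{entanglement generation code} for $k$ qubits consists of a pure state on $LA^n$, where $L$ has $k$ qubits, and a decoder $B^n\to\widehat L$. In an \emph{entanglement transmission code}, the state on $LA^n$ is obtained by applying an encoding channel to one share of a maximally entangled state. In both cases the infidelity is one minus the overlap of the decoded state with the maximally entangled state on $L\widehat L$. Infidelity at most $\err$ implies the quantum Fano bound
\begin{equation}\label{eq:fano}
 I(L\rangle B^n)\ge(1-2\err)k-1.
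\end{equation}

A \emph{planar encoder of width $w$ and depth $t$} has $w$ qubits at each site. The $k$ logical qubits occupy fixed positions, and all other qubits start in $\ket0$. The encoder applies $t$ layers, each consisting of arbitrary unitaries on disjoint sites or pairs of adjacent sites. A channel at each site $i$ then produces the input $A_i$. An \emph{adaptive} planar encoder may also measure individual sites between layers and choose later operations using all earlier outcomes.

Assign each qubit of $L$ to the site at which its partner starts. A gate on two sites has operator Schmidt rank at most $4^w$, and a single-site operator does not increase Schmidt rank. Consider the pure state obtained by dilating the single-site operations, or by fixing one Kraus operator for each of them. Its Schmidt rank across $S:S^c$ is at most $4^{wt|\partial S|}$. Thus any systems on the two sides satisfy
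\begin{equation}\label{eq:circuit-area}
 I(S:S^c)\le4wt|\partial S|.
\end{equation}

\subsection{A recovery bound, shallow random circuits, and discrepancy}
The first tool reduces the error of a fixed code to a binary test.

\begin{lemma}[Fixed-code bound {\cite[Lemma~3.2]{CanWilde}}]\label{lem:fixed}
Let $\varrho_{RB}$ be a state, and let $(\Pi_j)_j$ be orthogonal projectors on $R$ of a common rank $2^k\ge2$ that sum to the identity. Alice measures them and sends $j$ to Bob, who applies the Petz decoder of the conditional state. For every effect $0\le T\le I_{RB}$, the average infidelity with $k$ ebits is at most
\begin{equation}\label{eq:fixed}
 \Tr[(I-T)\varrho]+\Tr[T(\Gamma-\varrho)],\qquad
 \Gamma\coloneqq(\dim R)\sum_j\Pi_j\otimes\Tr_R[\Pi_j\varrho].
\end{equation}
\end{lemma}

The second supplies the randomness in our encoders. Pauli operators are counted up to phase.

\begin{lemma}[Random phases and Pauli mixing]\label{lem:circuits}
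On an $m_1\times m_2$ array of $m=m_1m_2$ qubits, there are random nearest-neighbor Clifford circuits $D$ and $G$ of depth $O(m_1+m_2)$ with the following properties.
\begin{enumerate}
\item[(a)] $D$ is diagonal, with entries $D(x)$. The random variables $D(x)\overline{D(x')}$, indexed by ordered pairs $x\ne x'$, have mean zero and are orthonormal.
\item[(b)] For nonidentity Pauli operators $P,P'$, we have $\Pr\{GPG^\dagger=P'\}\le(1+3\cdot2^{-m})4^{-m}$.
\end{enumerate}
\end{lemma}
Unitary designs on grids at this depth scale appear in~\cite{Folkertsma}. Appendix~\ref{app:circuits} gives a short construction with the exact properties needed here.

The third tool controls fluctuations in all regions at once. Call $(\xi_i)_{i\in\Lambda}$ \emph{$b$-balanced} if
\begin{equation}\label{eq:balanced}
 \left|\xi(S)-\frac{|S|}{n}\,\xi(\Lambda)\right|\le b\,|\partial S|
 \qquad\text{for all }S\subseteq\Lambda.
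\end{equation}

\begin{lemma}[Planar discrepancy]\label{lem:discrepancy}
Let the $\xi_i$ be independent copies of a fixed bounded random variable. There is a constant $C$ such that, for large $n$, they are $C(\log n)^{3/4}$-balanced with probability at least $1-n^{-2}$.
\end{lemma}
This is a form of the Leighton--Shor theorem. Appendix~\ref{app:discrepancy} deduces it from~\cite{DingWirth}.

\section{Planar coding theorem and proof}\label{sec:achieve}
\begin{theorem}[Second-order coding in depth $(\log n)^{3/4}$]\label{thm:achieve}
Let $\cN$ be a channel and $\rho$ an input state with $0<\Ic<H(\rho)$, and set $\lambda\coloneqq(H(\rho)-\Ic)/6$. There are constants $w,C$ with the following property. For all large $n$ and every integer $1\le k\le n(\Ic+\lambda)$, some entanglement transmission code for $k$ qubits has a planar encoder of width $w$ and depth at most $C(\log n)^{3/4}$, and has infidelity at most
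\begin{equation}\label{eq:achieve}
 \Pr\{Z_1+\cdots+Z_n<k+C\log n\}+\frac1n.
\end{equation}
Here the $Z_i$ are independent copies of $Z$ in \eqref{eq:density}. In particular, for fixed $0<\err<1$ there is a constant $C_\err$ such that, for large $n$, the infidelity is at most $\err$ whenever
\begin{equation}\label{eq:second}
 k\le n\Ic+\sqrt{n\Vc}\,\Phi^{-1}(\err)-C_\err\log n.
\end{equation}
\end{theorem}

\subsection{Proof strategy and the layout}\label{subsec:layout}
The outer code maps the logical qubits into about $\Ic+3\lambda$ \emph{intermediate qubits} per site. The inner code maps these into the channel inputs. The intermediate rate exceeds $\Ic$, which leaves redundancy for the outer code. It is below $H(\rho)$, which leaves room for the inner code to imitate $\rho$.

Give each site in column $x$ exactly $\lfloor(\Ic+3\lambda)x\rfloor-\lfloor(\Ic+3\lambda)(x-1)\rfloor$ intermediate qubits, and let $a(S)$ count those in $S$. Every sufficiently wide rectangle $S$ satisfies
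\begin{equation}\label{eq:a-count}
 (\Ic+2\lambda)|S|\le a(S)\le(\Ic+4\lambda)|S|.
\end{equation}
Its intermediate qubits form a rectangular array with bounded density and bounded gaps. Lemma~\ref{lem:circuits} therefore applies to them with a constant overhead in depth.

Let $b_n=C(\log n)^{3/4}\ge1$ be large enough for Lemma~\ref{lem:discrepancy} to apply to both $\alpha$ and $\beta$, and put $\ell\coloneqq\lceil16b_n/\lambda\rceil$. Cut each axis into consecutive intervals of lengths in $[\ell,2\ell]$. Their products are called \emph{cells}. Cut each cell into rectangular \emph{tiles} with sides in $[s,2s]$, where $s\coloneqq\lceil C_1\sqrt{\log n}\rceil$ and $C_1$ is a large constant. The inner code acts on tiles, and the outer code acts on overlapping groups of cells.

\subsection{An inner code that imitates the input state}
Restricting a tile of $N$ sites to one type class would guarantee only a loss of $O(\log N)$ qubits per tile. Summed over the tiles, that bound is far larger than $\sqrt n$. The following lemma has an exponentially small error instead.

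\begin{lemma}[Shaping]\label{lem:shaping}
For large $N$ and every integer $m$ with $(\Ic+2\lambda)N\le m\le(\Ic+4\lambda)N$, there is a random isometry $J$ from $m$ qubits into $A^N$ such that
\begin{align}
 \norm{\ee J\pi J^\dagger-\rho^{\otimes N}}_1&\le2^{-cN},\label{eq:shape-mean}\\
 \ee\norm{\cN^{\otimes N}(J\pi J^\dagger)-\rho_B^{\otimes N}}_1&\le2^{-cN}.\label{eq:shape-output}
\end{align}
Each $J$ is implemented by a nearest-neighbor circuit on a square grid whose side and depth are at most $\sqrt N(\log N)^C$. The circuit starts with $A^N$ in a fixed state within distance $2^{-cN}$ of a product state, and it returns all other qubits to $\ket0$.
\end{lemma}
\begin{proof}
\emph{Separating uniform bits.}
Embed $A$ in qubits so that $\rho$ is diagonal, with distribution $p$. We use Elias's extraction procedure~\cite{Elias}. Divide the $N$ letters into groups of a constant size $b$, leaving fewer than $b$ over. Split each type class of a group into pieces whose sizes are distinct powers of two. A string is then described by the label of its piece and a binary index within that piece. Given the label, the index is uniform. There are polynomially many labels, so the expected index length is $bH(\rho)-O(\log b)$. For large $b$ this is at least $b(\Ic+5\lambda)$.

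Store each index in a fixed number of one-bit slots, padded with zeros. Permute all the slots, as a function of the labels, so that the occupied ones come first. Call the first $m$ slots $W$. Call the remaining slots, the labels, and the leftover letters $K$. By Hoeffding's inequality, at least $m$ slots are occupied except with probability $2^{-\Omega(N)}$. Let $\tilde p\le2p^{\otimes N}$ be the distribution conditioned on this event, which depends only on the labels. On its support we have a bijection $x\leftrightarrow(z,\kappa)$ with the values of $WK$, and
\begin{equation}
 \tilde p(x)=2^{-m}\tau(\kappa)
\end{equation}
for some distribution $\tau$. We identify the two descriptions.

\emph{The isometry.}
Let $D_1,D_2$ be independent diagonal circuits on $WK$ from Lemma~\ref{lem:circuits}. Let $\mathsf H_W$ apply a Hadamard gate to each qubit of $W$. Define
\begin{equation}
 J\coloneqq D_2\,\mathsf H_W\,D_1\bigl(I_W\otimes\ket{\sqrt\tau}_K\bigr),
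 \qquad\ket{\sqrt\tau}\coloneqq\sum_\kappa\sqrt{\tau(\kappa)}\ket\kappa.
\end{equation}
For $x=(z,\kappa)$ and $x'=(z',\kappa')$, the entries of $\Omega\coloneqq J\pi J^\dagger$ are
\begin{equation}
 \Omega_{xx'}=D_2(x)\overline{D_2(x')}\,
 \frac{\sqrt{\tau(\kappa)\tau(\kappa')}}{4^m}
 \sum_{u\in\{0,1\}^m}(-1)^{u\cdot(z+z')}D_1(u,\kappa)\overline{D_1(u,\kappa')}.
\end{equation}
If $\kappa=\kappa'$, this equals $\delta_{zz'}\tilde p(x)$. If $\kappa\ne\kappa'$, the $2^m$ summands are orthonormal. Because of $D_2$, the off-diagonal entries have mean zero and are uncorrelated. Hence
\begin{equation}\label{eq:entries}
 \ee\Omega=\sum_x\tilde p(x)\proj x,\qquad
 \ee|\Omega_{xx'}|^2\le2^{-m}\tilde p(x)\tilde p(x')\quad(x\ne x').
\end{equation}
The first identity proves \eqref{eq:shape-mean}.

\emph{The output state.}
Choose typical projectors $\Pi_B,\Pi_E$ for $\rho_B^{\otimes N},\rho_E^{\otimes N}$, each of probability $1-2^{-\Omega(N)}$, with
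\begin{equation}
 \Tr\Pi_B\le2^{N(H(\rho_B)+\lambda/2)},\qquad
 \Pi_E\rho_E^{\otimes N}\Pi_E\le2^{-N(H(\rho_E)-\lambda/2)}I.
\end{equation}
Let $\mathcal T$ apply $U^{\otimes N}$, project with $\Pi_B\otimes\Pi_E$, and trace out $E^N$. Since $\ee\Omega\le2\rho^{\otimes N}$, the gentle measurement lemma shows that replacing $\cN^{\otimes N}$ by $\mathcal T$ changes the images of $\Omega$ and $\ee\Omega$ by $2^{-\Omega(N)}$ in expected trace norm. Let $\sigma_x$ be the environment state for input $\ket x$, compressed by $\Pi_E$. Then $\norm{\mathcal T(\ket x\bra{x'})}_2^2\le\Tr[\sigma_x\sigma_{x'}]$. Cauchy--Schwarz and \eqref{eq:entries} give
\begin{align}
 \ee\norm{\mathcal T(\Omega-\ee\Omega)}_1^2
 &\le(\Tr\Pi_B)\,2^{-m}\sum_{x,x'}\tilde p(x)\tilde p(x')\Tr[\sigma_x\sigma_{x'}]\\
 &\le4(\Tr\Pi_B)\,2^{-m}\Tr[(\Pi_E\rho_E^{\otimes N}\Pi_E)^2]
 \le4\cdot2^{-\lambda N}.
\end{align}
Together with \eqref{eq:shape-mean}, this proves \eqref{eq:shape-output}.

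\emph{The circuit.}
To compute $x\mapsto(z,\kappa)$, first convert each group by a gate of constant size. Compute the occupation flags from the labels and run Batcher's sorting network~\cite{Batcher} on them, recording the comparisons. Use the records to control swaps of the slots, and then uncompute the records and flags. This reversible circuit has $N(\log N)^{O(1)}$ qubits and depth $(\log N)^{O(1)}$. Any permutation of a square grid can be routed in depth proportional to its side~\cite{ACG}, so the circuit has a planar implementation of the stated size. So do $D_1$ and $D_2$, after padding $WK$ to a square array.

Start $A^N$ in $\ket{\sqrt{\tilde p}}$, which is exponentially close to $\ket{\sqrt p}^{\otimes N}$. The reversible circuit turns it into $\ket+^{\otimes m}\ket{\sqrt\tau}$. Rotate $W$ to $\ket0^{\otimes m}$, swap the data into $W$, apply $D_2\mathsf H_WD_1$, and run the reversible circuit backwards. This implements $J$.
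\end{proof}

Choose an independent $J$ for every tile, and take $C_1$ so large that $2^{-cs^2}\le n^{-6}$. Give each tile a surrounding square of spare qubits of the size in the lemma. Each such square meets $(\log\log n)^{O(1)}$ others, so the tiles can be processed in that many rounds. The total depth is
\begin{equation}\label{eq:inner-depth}
 \sqrt{\log n}\,(\log\log n)^{O(1)}=o\bigl((\log n)^{3/4}\bigr).
\end{equation}
Starting the whole circuit from the product state changes its output by $O(n^{-5})$ in trace norm.

For the analysis, let $R$ be maximally entangled with the intermediate qubits, and apply the inner isometries and $U^{\otimes n}$. The resulting pure state $\psi$ on $RB^nE^n$ is a product over tiles. By Uhlmann's theorem, after enlarging the environment of each tile, we can change each factor into a nearby pure state whose $B$ marginal is exactly $\rho_B^{\otimes N}$. Call their product $\tilde\psi$, and set $\varrho\coloneqq\Tr_E\tilde\psi$. Equation~\eqref{eq:shape-output} gives
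\begin{equation}\label{eq:smooth}
 \ee\|\tilde\psi-\psi\|_1\le2n^{-2}.
\end{equation}
For every union $Y$ of cells,
\begin{equation}\label{eq:alternative}
 \Sigma_Y\coloneqq I_{R_Y}\otimes\Tr_{R_Y}\varrho
 =I_{R_Y}\otimes\rho_B^{\otimes Y}\otimes\varrho_{Y^c}.
\end{equation}

\subsection{Averaging the outer code}
We use a planar version of the two-layer architecture in~\cite{Liu}. Number the intervals on each axis. Merge them in pairs $(1,2),(3,4),\ldots$ and take products to obtain a partition $\mathcal P_1$ of $\Lambda$ into \emph{blocks}. The pairs $(2,3),(4,5),\ldots$ give a second partition $\mathcal P_2$. Unpaired intervals are left alone. Let $G=G_2G_1$, where $G_i$ applies an independent circuit from Lemma~\ref{lem:circuits}(b) to the part of $R$ in each block of $\mathcal P_i$. Its depth is $O(\ell)$.

Put $r\coloneqq k/n$. Order the cells along a snake path, and let $n_j$ be the total size of the first $j$ cells. Declare $\lfloor rn_j\rfloor-\lfloor rn_{j-1}\rfloor$ qubits of cell $j$ to be logical. They fit by \eqref{eq:a-count}. The rounding errors telescope along the path, so the number $k(X)$ of logical qubits in a union $X$ of cells obeys
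\begin{equation}\label{eq:k-count}
 k(X)\le r|X|+|\partial X|.
\end{equation}
In Lemma~\ref{lem:fixed}, use $\Pi_j=G(I\otimes\proj j)G^\dagger$, where $j$ runs over basis states of the nonlogical qubits. Write $\Gamma^G$ for the resulting operator.

\begin{lemma}[Average comparison operator]\label{lem:average}
For large $n$,
\begin{equation}\label{eq:average}
 \ee_G\Gamma^G-\varrho\le4\sum_{X,Y}2^{k(X)-a(X\triangle Y)}\,\Sigma_Y,
\end{equation}
where $X$ and $Y$ run over nonempty unions of blocks of $\mathcal P_1$ and $\mathcal P_2$, respectively.
\end{lemma}
\begin{proof}
Let $\mathcal G$ consist of the Pauli operators that are arbitrary on logical qubits and diagonal on the others. Summing conjugations by $\mathcal G$ depolarizes the former and dephases the latter. Therefore
\begin{equation}
 \Gamma^G=\sum_{P\in\mathcal G}(GPG^\dagger)\varrho(GPG^\dagger)^\dagger.
\end{equation}
The identity contributes $\varrho$. For any other $P$, let $X$ be the union of the $\mathcal P_1$ blocks on which $P$ is nontrivial. At most $2^{a(X)+k(X)}$ elements of $\mathcal G$ have a given $X$.

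Every block has $\Omega((\log n)^{3/2})$ qubits, so the factors $1+3\cdot2^{-m}$ in one layer have product at most two. Thus $P'=G_1PG_1^\dagger$ takes each value with probability at most $2\cdot4^{-a(X)}$. Let $Y$ be the union of the $\mathcal P_2$ blocks on which $P'$ is nontrivial. At most $4^{a(X\cap Y)}$ values of $P'$ have a given $Y$. Finally, $G_2P'G_2^\dagger$ is supported in $Y$ and takes each value with probability at most $2\cdot4^{-a(Y)}$. The conjugates of $\varrho$ by all Pauli operators supported in $Y$ sum to $2^{a(Y)}\Sigma_Y$. Multiplying these five factors gives \eqref{eq:average}.
\end{proof}

\subsection{One test for all regions}
There are exponentially many alternatives $\Sigma_Y$, and they need not commute with $\varrho$. We reject them with a single test, built from pairs of eigenbasis outcomes in the spirit of Li's test~\cite{Li}.

Measure $B^n$ and $E^n$ site by site as in \eqref{eq:density}. Fix a margin $h\ge0$. Call the outcome \emph{good} if both $\alpha$ and $\beta$ are $b_n$-balanced and $\alpha(\Lambda)-\beta(\Lambda)\ge k+h$. Outcomes outside the supports of $\rho_B^{\otimes n}$ and $\rho_E^{\otimes n}$ are bad. Let $p_{\mathrm{bad}}$ be the probability of a bad outcome in $\tilde\psi$.

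\begin{lemma}[Simultaneous test]\label{lem:test}
For each choice of inner isometries there is an effect $T$ such that, for every nonempty union $Y$ of cells,
\begin{align}
 \Tr[(I-T)\varrho]&\le p_{\mathrm{bad}}+3n^{-2},\label{eq:type1}\\
 \Tr[T\Sigma_Y]&\le n^{C_2}\,2^{-(k+h)|Y|/n+2b_n|\partial Y|}.\label{eq:type2}
\end{align}
The constant $C_2$ depends only on $\dim B$ and $\dim E$.
\end{lemma}
\begin{proof}
Let $\mathsf B_u$ project onto the strings $y$ for which $\alpha$ is balanced and $\alpha(\Lambda)=u$. Let $\mathsf E_v$ project onto the strings $e$ for which $\beta$ is balanced and $\beta(\Lambda)=v$. On $RB^n$, let $\mathsf P_v$ project onto the span of the vectors $\langle e|\tilde\psi\rangle$ for the latter strings. The totals depend only on types, so there are at most $M\coloneqq(n+1)^{\dim B+\dim E}$ pairs $(u,v)$. Define
\begin{equation}
 \mathsf W\coloneqq\sum_{u-v\ge k+h}\mathsf B_u\mathsf P_v\mathsf B_u,\qquad
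 \eta\coloneqq(n^2M)^{-2},
\end{equation}
and let $T$ be the spectral projector of $\mathsf W$ for eigenvalues above $\eta$.

For each pair in the sum, $\norm{(I-T)\mathsf B_u\mathsf P_v}^2\le\norm{(I-T)\mathsf W(I-T)}\le\eta$. Also $\mathsf P_v\mathsf E_v\ket{\tilde\psi}=\mathsf E_v\ket{\tilde\psi}$. The good part of $\ket{\tilde\psi}$ is the sum of the vectors $\mathsf B_u\mathsf E_v\ket{\tilde\psi}$, and the remainder has norm $\sqrt{p_{\mathrm{bad}}}$. Hence
\begin{equation}
 \|(I-T)\ket{\tilde\psi}\|\le\sqrt{p_{\mathrm{bad}}}+M\sqrt\eta,
\end{equation}
which gives \eqref{eq:type1}.

Now fix $Y$. A string counted by $\mathsf E_v$ has $\beta(Y)\le v|Y|/n+b_n|\partial Y|$. The numbers $2^{-\beta(Y)}$ form a probability distribution on strings over $Y$, so at most $2^{v|Y|/n+b_n|\partial Y|}$ restrictions $e_Y$ occur. Since $\tilde\psi$ is a product across $Y:Y^c$, we have $\mathsf P_v\le\mathsf P'\otimes I$ for a projector $\mathsf P'$ on $R_YB_Y$ of at most that rank.

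Write $\mathsf B_u=\sum_{y'}\mathsf B_u^{y'}\otimes\proj{y'}$, where $y'$ is the string outside $Y$. Balance of $\alpha$ gives $\mathsf B_u^{y'}\rho_B^{\otimes Y}\mathsf B_u^{y'}\le2^{-u|Y|/n+b_n|\partial Y|}I$. Terms with different $y'$ vanish in $\mathsf B_u(\mathsf P'\otimes I)\mathsf B_u$. By \eqref{eq:alternative},
\begin{align}
 \Tr[\mathsf B_u\mathsf P_v\mathsf B_u\Sigma_Y]
 &\le\sum_{y'}\bra{y'}\rho_B^{\otimes Y^c}\ket{y'}\,
 \Tr\!\left[\mathsf P'\bigl(I_{R_Y}\otimes\mathsf B_u^{y'}\rho_B^{\otimes Y}\mathsf B_u^{y'}\bigr)\right]\\
 &\le2^{-(u-v)|Y|/n+2b_n|\partial Y|}.
\end{align}
Summing over the pairs and using $T\le\mathsf W/\eta$ proves \eqref{eq:type2}.
\end{proof}

\subsection{Completing the theorem and choosing an encoder}
\begin{proof}[Proof of Theorem~\ref{thm:achieve}]
Consider a pair $X,Y$ in \eqref{eq:average}, and put $\Delta\coloneqq X\triangle Y$. Two adjacent cells share a block in exactly one of the two partitions. Thus $\partial\Delta$ is the disjoint union of $\partial X$ and $\partial Y$, and $\Delta$ determines both boundaries. In particular, at most two pairs give the same $\Delta$. The only pair with $\Delta=\varnothing$ is $X=Y=\Lambda$. Since cells have sides at least $\ell$,
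\begin{equation}
 |\partial X|+2b_n|\partial Y|\le2b_n|\partial\Delta|
 \le\frac{8b_n}{\ell}|\Delta|\le\frac\lambda2|\Delta|.
\end{equation}
Use \eqref{eq:a-count}, \eqref{eq:k-count}, $|X|\le|Y|+|\Delta|$, and $r\le\Ic+\lambda$ to obtain
\begin{equation}
 k(X)-a(\Delta)-r|Y|+2b_n|\partial Y|\le-\frac\lambda2|\Delta|.
\end{equation}
The test does not depend on $G$. Lemmas~\ref{lem:average} and~\ref{lem:test} therefore give
\begin{equation}
 \ee_G\Tr[T(\Gamma^G-\varrho)]
 \le4n^{C_2}\left(2^{-h}+2\left[(1+2^{-\lambda\ell^2/2})^n-1\right]\right).
\end{equation}
Take $h=(C_2+2)\log n$. The right side is then $O(n^{-2})$, because $\ell^2=\Omega((\log n)^{3/2})$.

By \eqref{eq:shape-mean} and \eqref{eq:smooth}, the average of $\tilde\psi_{B^nE^n}$ is within $O(n^{-2})$ of $(U\rho U^\dagger)^{\otimes n}$. Lemma~\ref{lem:discrepancy} yields
\begin{equation}\label{eq:pbad}
 \ee\,p_{\mathrm{bad}}\le\Pr\{Z_1+\cdots+Z_n<k+h\}+O(n^{-2}).
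\end{equation}
By Lemma~\ref{lem:fixed}, the average infidelity of the protocol on $\varrho$ has a bound of the same form. By \eqref{eq:smooth}, so does that of the same protocol run on $\psi$.

In $\psi$, the system $R$ purifies maximally mixed intermediate qubits. Alice's outcome $j$ is therefore uniform. Conditioned on $j$, the intermediate qubits hold one share of $k$ ebits, encoded by the isometry $\overline G(I\otimes\ket j)$. Fix inner isometries, $G$, and $j$ whose infidelity is no larger than the average. The encoder prepares $\ket j$, applies $\overline G$, and applies the inner circuits. Its width is constant and its depth is $O(\ell)$ by \eqref{eq:inner-depth}. This proves \eqref{eq:achieve}.

If $\Vc>0$, the Berry--Esseen theorem approximates the probability in \eqref{eq:achieve} within $O(n^{-1/2})$. This shifts the admissible $k$ by $O(1)$ and gives \eqref{eq:second}. If $\Vc=0$, the probability vanishes under \eqref{eq:second}.
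\end{proof}

\section{Area-law violation and proof}\label{sec:area}
Call a channel \emph{admissible} if $Q>0$ and either its Choi operator is positive definite or it is an erasure channel with erasure probability $0<p<1/2$. For a state $\omega$ on $A^n$, define
\begin{equation}
 \chi(\omega)\coloneqq\max_{\varnothing\ne S\subsetneq\Lambda}
 \frac{I(A_S:A_{S^c})_\omega}{|\partial S|}.
\end{equation}
A family of states obeys the area law if $\chi$ stays bounded.

\begin{theorem}[Area-law violation near capacity]\label{thm:area}
For every admissible channel there are $c,\delta_0>0$ with the following property. Let $n^{-1/2}\le\delta\le\delta_0$, and let $\omega$ be a state on $A^n$ with
\begin{equation}\label{eq:defect}
 \bigl[nQ-\Ic(\omega,\cN^{\otimes n})\bigr]
 +\bigl[H(\omega)-\Ic(\omega,\cN^{\otimes n})\bigr]\le\delta n.
\end{equation}
Then $\chi(\omega)\ge c(\log(1/\delta))^{3/4}$.
\end{theorem}
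Both brackets in \eqref{eq:defect} are nonnegative. The first is small when the input nearly attains the capacity. The second is small when nearly all of the input can be recovered. The proof needs a continuity bound for correlated changes of the noise and a random region with a short boundary.

\subsection{Continuity under correlated noise}
In the full-rank case, let $\cR$ replace its input by the maximally mixed state on $B$. Choose $0<q<1/4$ so that $\cN-4q\cR$ is completely positive. In the erasure case, let $\cR$ always erase, and put $q=p$. In both cases,
\begin{equation}
 \cN_\theta\coloneqq(1-\theta)\cN+\theta\cR,\qquad|\theta|\le q,
\end{equation}
is a channel. If all $\theta_i\ge0$, then $\bigotimes_{i\in S}\cN_{\theta_i}$ is a mixture of channels that apply $\cN$ on a random subset of $S$ and output a fixed state elsewhere. Convexity and \eqref{eq:capacity} give, for every input,
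\begin{equation}\label{eq:thinning}
 \Ic\Bigl(\omega_S,\bigotimes_{i\in S}\cN_{\theta_i}\Bigr)\le Q\sum_{i\in S}(1-\theta_i).
\end{equation}
We will need no estimate of the capacity for negative $\theta_i$.

For a distribution $\mu$ of $s\in\{\pm1\}^\Lambda$, define $\cN^\mu\coloneqq\ee_\mu\bigotimes_i\cN_{qs_i}$. The uniform distribution $\mu_0$ gives $\cN^{\otimes n}$. Set
\begin{equation}
 \mathcal W(\mu,\mu')\coloneqq\sup_f|\ee_\mu f-\ee_{\mu'}f|,
\end{equation}
where $f$ runs over functions that change by at most one when a single sign is flipped.

\begin{lemma}[Lipschitz continuity]\label{lem:lipschitz}
For an admissible channel there is a constant $C_0$ such that, for all $n,\omega,\mu,\mu'$,
\begin{equation}
 |\Ic(\omega,\cN^\mu)-\Ic(\omega,\cN^{\mu'})|\le C_0\,\mathcal W(\mu,\mu').
\end{equation}
\end{lemma}
General entropy continuity bounds carry an additional logarithmic term~\cite{DePalma}, which would swamp the effect we seek. We avoid it by adapting the argument of Polyanskiy and Wu~\cite{PolyanskiyWu} for outputs of noisy classical channels.
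\begin{proof}
Let $R$ purify $\omega$, with a marginal of full rank. First suppose that $\cN$ has full Choi rank, and let $d=\dim B$. Let $\tau_s$ be the output for the sign pattern $s$, either on $B^n$ or on $RB^n$, and write $\tau_\mu=\ee_\mu\tau_s$.

Each $\cN_{\pm q}-q\cR$ is completely positive. Hence $\tau\coloneqq\tau_{\mu'}$ is positive definite, and for each site $i$,
\begin{equation}
 \frac qd\,I_{B_i}\otimes\Tr_{B_i}\tau\le\tau\le d\,I_{B_i}\otimes\Tr_{B_i}\tau.
\end{equation}
The upper bound holds for every positive operator. By operator monotonicity,
$\log\tau=I_{B_i}\otimes\log\Tr_{B_i}\tau+O_i$, where the spectrum of $O_i$ lies in $[\log(q/d),\log d]$. The marginal $\Tr_{B_i}\tau_s$ does not depend on $s_i$. Thus $f(s)\coloneqq-\Tr[\tau_s\log\tau]$ changes by at most $\log(d^2/q)$ when $s_i$ is flipped. Nonnegativity of relative entropy gives
\begin{equation}
 H(\tau_\mu)-H(\tau_{\mu'})\le\ee_\mu f-\ee_{\mu'}f\le\log(d^2/q)\,\mathcal W(\mu,\mu').
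\end{equation}
Exchange $\mu$ and $\mu'$, and apply the result to both terms of $H(B^n)-H(RB^n)$.

In the erasure case, Bob knows the set $S$ of surviving sites. The coherent information is then the average of $I(R\rangle A_S)$. This quantity changes by at most $2\log\dim A$ when one site is added to $S$. Its conditional expectation given $s$ obeys the same bound when one sign is flipped.
\end{proof}

\subsection{A random region with a short boundary}
The next construction follows the multiscale lower bounds in~\cite{LeightonShor,Talagrand,DingWirth}. As in~\cite{DingWirth}, different scales use disjoint sets of sites. A curve passes either above or below each of these sets.

\begin{lemma}[Random region]\label{lem:region}
Let $\nu\ge4$ be an integer with $\ell_0\coloneqq64^\nu\le\sqrt n$, and put $n_0\coloneqq\lfloor\sqrt n/\ell_0\rfloor^2$. There are independent uniform signs $\sigma_1,\sigma_2,\ldots$, finite in number, that determine a region $S$ and disjoint nonempty \emph{patches} $P_1,P_2,\ldots\subseteq\Lambda$ such that:
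\begin{enumerate}
\item[(a)] $P_l$ depends only on $\sigma_1,\ldots,\sigma_{l-1}$;
\item[(b)] $P_l\subseteq S$ if $\sigma_l=+1$, and $P_l\subseteq S^c$ if $\sigma_l=-1$;
\item[(c)] $\sum_l\sqrt{|P_l|}\ge\frac14n_0\ell_0\nu^{3/4}$, and $\ee|\partial S|\le7n_0\ell_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
We work independently in $n_0$ disjoint squares of side $\ell_0$ and take the union of the resulting regions. Give one square coordinates $\{1,\ldots,\ell_0\}^2$. For $0\le j<\nu$, put
\begin{equation}
 \ell_j\coloneqq8^{-j}\ell_0,\qquad h_j\coloneqq\frac{\ell_j}{2\sqrt\nu}\ge4.
\end{equation}
Start with the constant function $f_0=\ell_0/2$ on $[0,\ell_0]$. At level $j$, cut the domain into intervals of length $\ell_j$. For each interval, define the patch
\begin{equation}
 \{(x,y):x\text{ lies in the middle half of the interval},\ |y-f_j(x)|\le h_j/4\}.
\end{equation}
Then draw a sign for the interval. Obtain $f_{j+1}$ by adding to $f_j$ this sign times the tent function of height $h_j$ on the interval. The region is $\{(x,y):y\le f_\nu(x)\}$. All curves and patches stay in the square, since $\sum_jh_j<\ell_0/2$. Ordering the patches by level gives (a).

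Over the middle half of its interval, a tent at level $j$ has height at least $h_j/2$. The final curve and all later patches are within vertical distance $\sum_{i>j}h_i\le h_j/7$ of $f_{j+1}$. Since $h_j/2-h_j/7>h_j/4$, they pass strictly above the patch when the sign is positive, and strictly below it otherwise. This proves (b) and disjointness.

A patch at level $j$ has at least $(\ell_j/2)(h_j/2-1)\ge\ell_j^2/(16\sqrt\nu)$ sites. There are $\ell_0/\ell_j$ such patches, so each level contributes at least $\ell_0\nu^{-1/4}/4$ to the sum in (c).

The boundary of the region has at most $4\ell_0$ edges on the sides of the square. Inside the square it has $\ell_0$ vertical edges and at most $\ell_0+\int|f_\nu'|$ horizontal edges. For almost every $x$, the slope $f_\nu'(x)$ is a sum of $\nu$ independent uniform signs divided by $\sqrt\nu$. Hence $\ee|f_\nu'(x)|\le1$, which completes (c).
\end{proof}

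\subsection{Hiding additional noise in the region}
Biasing a patch in a known direction has an effect of first order in the bias. If the direction is random, the averaged channel changes only at second order. The proof compares these two effects.

\begin{proof}[Proof of Theorem~\ref{thm:area}]
Take the largest $\nu$ with $\ell_0=64^\nu\le1/\delta$. Then $\ell_0\le\sqrt n$, and $\nu$ is as large as we wish when $\delta_0$ is small. Apply Lemma~\ref{lem:region}, and set
\begin{equation}
 \Theta\coloneqq\ee\sum_l\sqrt{|P_l|}.
\end{equation}
Fix $0<\eta\le1$. Given the signs $\sigma$, draw the $s_i$ independently, with mean $\eta\sigma_l/\sqrt{|P_l|}$ for $i\in P_l$ and mean zero outside the patches. Let $\mu$ be the resulting distribution of $s$. Then
\begin{equation}\label{eq:mixture}
 \cN^\mu=\ee_\sigma\bigotimes_i\cN_{\theta_i},\qquad
 \theta_i=\frac{q\eta\sigma_l}{\sqrt{|P_l|}}\quad(i\in P_l),
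\end{equation}
with $\theta_i=0$ elsewhere.

\emph{The mixture is close to uniform.}
Let $\mu_l$ be the distribution obtained by biasing only the first $l$ patches. Condition on $\sigma_1,\ldots,\sigma_{l-1}$, which fixes $P_l$, and on the values of $s$ outside $P_l$. These data have the same law in the experiments defining $\mu_{l-1}$ and $\mu_l$. Write $m=|P_l|$. In the first experiment, $s$ is uniform on $P_l$. In the second, averaging over $\sigma_l$ gives it the density $1+\varphi$, where
\begin{equation}
 \varphi(s)=\sum_{\substack{\varnothing\ne Y\subseteq P_l\\|Y|\text{ even}}}
 \left(\frac\eta{\sqrt m}\right)^{|Y|}\prod_{i\in Y}s_i,
 \qquad\ee_{\mu_0}\varphi^2\le\cosh(\eta^2)-1\le\eta^4.
\end{equation}
A function of $m$ uniform signs with increments at most one has variance at most $m/4$. Since $\varphi$ has mean zero, Cauchy--Schwarz bounds the change in its expectation by $\eta^2\sqrt m/2$. Summing over $l$ gives $\mathcal W(\mu,\mu_0)\le\eta^2\Theta/2$. Lemma~\ref{lem:lipschitz}, \eqref{eq:mixture}, and convexity now yield
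\begin{equation}\label{eq:reveal}
 \Ic(\omega,\cN^{\otimes n})\le
 \ee_\sigma\,\Ic\Bigl(\omega,\bigotimes_i\cN_{\theta_i}\Bigr)+\tfrac12C_0\eta^2\Theta.
\end{equation}

\emph{Each component loses capacity in $S$.}
Fix $\sigma$. By data processing, replacing the channels on $S^c$ by identity channels cannot decrease the coherent information. It then equals $H(B_SA_{S^c})-H(E_S)$, where $E_S$ is the environment of the channels on $S$. Property (b) says that $\theta_i\ge0$ on $S$. Subadditivity and \eqref{eq:thinning} give
\begin{equation}\label{eq:split}
 \Ic\Bigl(\omega,\bigotimes_i\cN_{\theta_i}\Bigr)
 \le Q|S|-q\eta Q\sum_{l:\sigma_l=+1}\sqrt{|P_l|}+H(\omega_{S^c}).
\end{equation}

\emph{Combining the two sides.}
Repeat both steps with the same region and patches but with every bias reversed. The estimate of $\mathcal W$ is unchanged. The analogue of \eqref{eq:split} exchanges $S$ with $S^c$ and sums over $\sigma_l=-1$. Add the two bounds and use
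$H(\omega_S)+H(\omega_{S^c})=H(\omega)+I(A_S:A_{S^c})$:
\begin{equation}
 2\Ic(\omega,\cN^{\otimes n})\le nQ+H(\omega)+\ee\,I(A_S:A_{S^c})-(q\eta Q-C_0\eta^2)\Theta.
\end{equation}
Choose $\eta=\min\{1,qQ/(2C_0)\}$ and put $c_1\coloneqq q\eta Q/2$. By \eqref{eq:defect},
\begin{equation}
 \chi(\omega)\,\ee|\partial S|\ge\ee\,I(A_S:A_{S^c})\ge c_1\Theta-\delta n.
\end{equation}
Finally, $n_0\ge n/(4\ell_0^2)$ gives $\delta n\le n/\ell_0\le4n_0\ell_0$. Property (c) implies
\begin{equation}
 \chi(\omega)\ge\frac17\left(\frac{c_1}4\nu^{3/4}-4\right).
\end{equation}
Since $\nu=\lfloor\frac16\log(1/\delta)\rfloor$, the theorem follows for small $\delta_0$.
\end{proof}

\section{Consequences for codes and encoder depth}\label{sec:consequences}
We first translate \eqref{eq:defect} into a rate and an infidelity. We then use light cones to allow any fixed infidelity for nonadaptive encoders.

\subsection{Codes with small infidelity}
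\begin{corollary}[Mutual information of a code]\label{cor:area}
For every admissible channel there are $c,g_0>0$ with the following property. Let $n^{-1/2}\le g\le g_0$. If an entanglement generation code has $k\ge n(Q-g)$ and infidelity at most $g$, then its channel input $\omega$ satisfies $\chi(\omega)\ge c(\log(1/g))^{3/4}$.
\end{corollary}
\begin{proof}
The encoded state is pure, so $H(\omega)\le k$ and $\Ic(\omega,\cN^{\otimes n})=I(L\rangle B^n)$. By \eqref{eq:fano}, for $g\le1/4$ the left side of \eqref{eq:defect} is at most
\begin{equation}
 nQ-(1-4g)k+2\le(1+4Q)gn+2\le(3+4Q)gn.
\end{equation}
Apply Theorem~\ref{thm:area} with $\delta=(3+4Q)g$.
\end{proof}
For example, suppose the encoded state is a tensor network on $\Lambda$ with the qubits of $L$ attached to sites. Its bond dimension must then be $2^{\Omega((\log(1/g))^{3/4})}$.

\subsection{The depth needed near capacity}
\begin{theorem}[Depth lower bound]\label{thm:depth}
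Fix an admissible channel, a width $w$, and $0<\err<1$. There are $c,g_0>0$ with the following property. Let $n^{-1/2}\le g\le g_0$, and consider an entanglement transmission code with $k\ge n(Q-g)$. Its encoder has depth
\begin{equation}
 t\ge c\bigl(\log(1/g)\bigr)^{3/4}
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[(a)] the encoder is adaptive planar of width $w$, and the infidelity is at most $g$;
\item[(b)] the encoder is planar of width $w$, and the infidelity is at most $\err$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fixing a Kraus operator for each single-site operation writes the encoded state as a mixture of pure \emph{branches} on $LA^n$. Each branch has $\chi\le4wt$ by \eqref{eq:circuit-area}. In case (a), some branch has infidelity at most $g$, and Corollary~\ref{cor:area} applies.

In case (b), we may assume $t\le\log(1/g)$. Let $F_i$ consist of $E_i$ and the environment of the encoder's final channel at site $i$. The state $\zeta$ on $LB^nF^n$ is pure. For a region $S$ containing $k(S)$ logical qubits, define
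\begin{equation}
 \phi(S)\coloneqq\max_\sigma F(\zeta_{L_SF_S},\pi_{L_S}\otimes\sigma_{F_S}).
\end{equation}
By Uhlmann's theorem, this is the best fidelity with which entanglement with $L_S$ can be recovered from a purifying system of $L_SF_S$. Thus $\phi(\Lambda)\ge1-\err$. Equation~\eqref{eq:fano} and purity also give
\begin{equation}\label{eq:local-fano}
 H(L_S|F_S)\ge k(S)-2(1-\phi(S))k(S)-1.
\end{equation}
The quantity $\phi$ cannot decrease when $S$ shrinks. It is multiplicative on product states, by additivity of the conditional max-entropy~\cite{KRS}.

Partition $\Lambda$ into a grid of rectangles $S_j$ with sides in $[m,2m]$, where $m=\lceil n^{1/3}\rceil$. For small $g_0$ we have $m>2t$. Color the rectangles by the parities of their two grid coordinates. Rectangles of one color have disjoint light cones, so their joint state is a product. The product of their values of $\phi$ is therefore at least $1-\err$. Summing over the four colors gives
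\begin{equation}\label{eq:local-errors}
 \sum_j(1-\phi(S_j))\le4\ln\frac1{1-\err}.
\end{equation}
The chain rule, strong subadditivity, and \eqref{eq:circuit-area} imply
\begin{equation}
 H(LF^n)\ge\sum_j\bigl[H(L_{S_j}F_{S_j})-4wt|\partial S_j|\bigr].
\end{equation}
Also $H(F^n)\le\sum_jH(F_{S_j})$ and $k(S_j)\le4wm^2$. With \eqref{eq:local-fano} and \eqref{eq:local-errors}, we obtain
\begin{equation}
 I(L\rangle B^n)=H(L|F^n)\ge k-C\left(m^2+\frac n{m^2}+\frac{tn}m\right)
 \ge k-C'(t+1)n^{2/3}.
\end{equation}
By convexity, some branch has at least this coherent information. Its input has entropy at most $k$. Since $n^{-1/3}\le g^{2/3}$, the left side of \eqref{eq:defect} for that branch is at most
\begin{equation}
 \bigl(g+2C'(t+1)g^{2/3}\bigr)n\le\sqrt g\,n
\end{equation}
when $g_0$ is small. Theorem~\ref{thm:area} with $\delta=\sqrt g$ completes the proof.
\end{proof}

\begin{corollary}[Optimal depth]\label{cor:tight}
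Let $\cN$ be admissible with single-letter capacity, and let $\Vc$ be the variance of a maximizing input. Fix $0<\err<1$, $0<\gamma<1/2$, and a sufficiently large width $w$. For every sequence of integers with
\begin{equation}
 n(Q-n^{-\gamma})\le k_n\le nQ+\sqrt{n\Vc}\,\Phi^{-1}(\err)-C_\err\log n,
\end{equation}
the least depth of a planar encoder of width $w$ that transmits $k_n$ qubits at infidelity at most $\err$ is $\Theta((\log n)^{3/4})$.
\end{corollary}
\begin{proof}
For a maximizing input $\rho$, equality $\Ic=H(\rho)>0$ would make the channel perfectly correctable on a subspace of dimension at least two~\cite{SchumacherNielsen}. An admissible channel has no two orthogonal outputs, so this is impossible. Theorem~\ref{thm:achieve} gives the upper bound. Theorem~\ref{thm:depth}(b) with $g=n^{-\gamma}$ gives the lower bound.
\end{proof}
For these channels and $g=n^{-\gamma}$, Hoeffding's inequality bounds \eqref{eq:achieve} by $2/n\le g$ at $k=\lceil n(Q-g)\rceil$, for large $n$. The exponent $3/4$ in Corollary~\ref{cor:area} and Theorem~\ref{thm:depth}(a) is therefore optimal as well.

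\section{Examples and quantitative scope}\label{sec:examples}
\subsection{Erasure and depolarizing channels}
The $d$-dimensional erasure channel with $0<p<1/2$ has single-letter capacity $(1-2p)\log d$~\cite{BDS} and variance $4p(1-p)(\log d)^2$. Corollary~\ref{cor:tight} applies. It determines the best possible depth for independent erasures in the marginal dimension of~\cite{Gullans}, and this depth is below $\log n$. The conjecture in that paper concerns unstructured random circuits, which we do not analyze.

Every depolarizing channel $\rho\mapsto(1-p)\rho+p\pi$ with $p>0$ has full Choi rank. Corollary~\ref{cor:area} and Theorem~\ref{thm:depth} apply whenever its capacity is positive. This includes the noise levels at which degenerate codes beat the hashing bound~\cite{DSS}.

\subsection{Channels with a nonuniform optimal input}
The capacity of sufficiently low-noise channels is single-letter by~\cite{LowNoiseA,LowNoiseB}. With that input, Corollary~\ref{cor:tight} covers every such channel of full Choi rank, with no symmetry assumption. These results are not otherwise used in our proofs.

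Amplitude damping with damping probability in $(0,1/2)$ has a single-letter capacity whose maximizer is in general not maximally mixed~\cite{GiovannettiFazio}. It has no two orthogonal outputs, so Theorem~\ref{thm:achieve} attains this capacity with the Gaussian correction. Its Choi rank is two, and our converse does not cover it.

All gates are assumed to be noiseless, and we make no claim of efficient decoding. The constants are large. The logarithmic remainder in \eqref{eq:second} is also weaker than the term $-\frac12\log n$ obtained in~\cite{CanWilde} for unrestricted encoders.

\section{Conclusion}\label{sec:conclusion}
\subsection{Summary}
Noise fluctuates from place to place, and a code near capacity must be able to move information out of regions that receive more than their share. In the plane, the worst regions have boundaries that are rough on every scale. For channels of full Choi rank and for erasure channels, these regions force a violation of the area law, whether or not a formula for the capacity is known. Circuits of depth $O((\log n)^{3/4})$ move enough information to attain the second-order coherent-information rate. When the capacity is single-letter, the two statements determine the optimal depth up to a constant.

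\subsection{Future directions}
A first question is whether the converse extends to channels such as amplitude damping. That channel is an extreme point of the set of channels, so it cannot be written as a mixture of a noisier and a cleaner one. A second question concerns channels whose capacity is attained at no finite block length. Our lower bound still applies to the admissible ones, but the true depth may be much larger. A third is whether adaptive encoders obey the same lower bound at fixed infidelity. Finally, it would be useful to attain the optimal depth with a code that can be decoded efficiently.

\section*{AI assistance}
This manuscript was written by an AI system. Its proofs have not been independently refereed or formally verified.

\appendix
\section{Proof of the shallow random circuit lemma}\label{app:circuits}
The construction uses intersecting codes~\cite{CohenLempel} to obtain random phases. It then alternates phases in two conjugate bases, as in~\cite{Nakata}.

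\begin{proof}[Proof of Lemma~\ref{lem:circuits}]
\emph{Intersecting linear forms.}
For every $r\ge1$ there are five invertible binary $r\times r$ matrices $M_a$ with this property: for all nonzero $u,v\in\mathbb F_2^r$, some $a$ and $i$ satisfy $(M_au)_i=(M_av)_i=1$. The cases $r=1$ and $u=v$ are immediate. For $u\ne v$, a uniform invertible matrix gives disjoint supports with probability
\begin{equation}
 \frac{3^r-2^{r+1}+1}{(2^r-1)(2^r-2)}\le\left(\frac34\right)^r.
\end{equation}
The inequality follows from $3\cdot6^r+4^r\le2\cdot8^r$ for $r\ge2$. Five independent matrices therefore fail for some pair with probability at most $4^r(3/4)^{5r}<1$.

Regard $x\in\mathbb F_2^m$ as an $m_1\times m_2$ matrix, and take such families $M_a,M'_b$ for the two sides. Let $\mathcal F$ be the list of entries of the $25$ matrices $M_ax(M'_b)^{\top}$, viewed as linear forms in $x$. Given nonzero matrices $u,v$, apply the property to a nonzero column of each. This finds $a$ and a row that is nonzero in both $M_au$ and $M_av$. Apply it again to these two rows. We obtain $f\in\mathcal F$ with $f(u)=f(v)=1$.

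\emph{Random phases.}
Choose independent uniform $r_f\in\{0,1,2,3\}$, regard $f(x)$ as $0$ or $1$, and set
\begin{equation}
 D(x)\coloneqq\prod_{f\in\mathcal F}\mathrm i^{\,r_ff(x)}.
\end{equation}
To implement $D$, for each pair $a,b$ transform the columns and rows, apply single-qubit phase gates, and undo the transformation. An invertible linear map on a line has a CNOT circuit of depth proportional to its length~\cite{KMS}. The total depth is $O(m_1+m_2)$.

Let $x\ne x'$. Some form separates them, so $\ee[D(x)\overline{D(x')}]=0$. The correlation of this variable with $D(y)\overline{D(y')}$ vanishes unless
\begin{equation}\label{eq:mod4}
 f(x)-f(x')-f(y)+f(y')\equiv0\pmod4\qquad\text{for all }f\in\mathcal F.
\end{equation}
Reduction modulo two gives $x+x'=y+y'$. If $x\ne y$, choose $f$ with $f(x+x')=f(x+y)=1$. The left side of \eqref{eq:mod4} is then $\pm2$. Thus \eqref{eq:mod4} forces $(x,x')=(y,y')$, which proves (a).

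\emph{Pauli mixing.}
Label Pauli operators by $(x,z)\in\mathbb F_2^m\times\mathbb F_2^m$. Conjugation by $D$ sends $(x,z)$ to $(x,z+Kx)$, where
\begin{equation}
 y^\top Kx=\sum_fr_ff(x)f(y)\pmod2.
\end{equation}
For $x,y\ne0$ this is a uniform bit. Hence $Kx$ is uniform whenever $x\ne0$. So $D$ resamples $z$ if $x\ne0$ and does nothing if $x=0$. Its conjugate by Hadamard gates acts in the same way with $x$ and $z$ exchanged. Both transitions are doubly stochastic, so they preserve uniform pointwise upper bounds on a measure.

Put $d=2^m$ and start with $x\ne0$. One step of each kind gives a measure bounded pointwise by $d^{-2}$, plus an atom of mass $1/d$ at $(x,0)$. After three such pairs of steps, every point has probability at most
\begin{equation}
 (1+d^{-1}+d^{-2})d^{-2}+d^{-3}\le(1+3/d)d^{-2}.
\end{equation}
Let $G$ consist of seven independent alternating steps. If $x\ne0$ initially, apply the bound to the first six. If $x=0$, the first step does nothing, and the symmetric bound applies to the last six. This proves (b).
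\end{proof}

\section{Proof of the planar discrepancy bound}\label{app:discrepancy}
\begin{proof}[Proof of Lemma~\ref{lem:discrepancy}]
Adding a constant to all $\xi_i$ does not affect \eqref{eq:balanced}, so assume they have mean zero. Let $\partial'S$ be the edge boundary of $S$ in $\mathbb Z^2$, and define the norm
\begin{equation}
 \norm\xi_*\coloneqq\max_{\varnothing\ne S\subseteq\Lambda}\frac{|\xi(S)|}{|\partial'S|}.
\end{equation}
The maximum is attained on a connected set, because boundaries add over components. For independent standard Gaussian entries, \cite[Proposition~2.2 and Eq.~(11)]{DingWirth} bounds the expected maximum over connected sets by $C(\log n)^{3/4}$. Symmetrization, the contraction principle, and the comparison of random signs with Gaussians give the same bound for bounded centered entries, with a different constant.

Since $|\partial'S|\ge4\sqrt{|S|}$, the norm is a convex $1$-Lipschitz function on Euclidean space. Talagrand's concentration inequality for such functions~\cite[Theorem~6.10]{BLM} bounds its upper deviation by $C\sqrt{\log n}$, except with probability $n^{-2}$. Thus $\norm\xi_*\le C(\log n)^{3/4}$ with the required probability.

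It remains to pass from $\partial'S$ to $\partial S$. Both sides of \eqref{eq:balanced} are unchanged by complementation, so assume $|S|\le n/2$. The isoperimetric inequality for the grid gives $|S|\le\sqrt n\,|\partial S|$. A row or column meeting S either contains an edge of $\partial S$ or lies entirely in $S$. At most $2|S|/\sqrt n\le2|\partial S|$ are of the second kind. Each such row or column contributes at most two edges to $\partial'S\setminus\partial S$, so $|\partial'S|\le7|\partial S|$. Finally, $|\xi(\Lambda)|\le4\sqrt n\,\norm\xi_*$. Therefore
\begin{equation}
 |\xi(S)|+\frac{|S|}n|\xi(\Lambda)|\le11\norm\xi_*|\partial S|,
\end{equation}
which proves the lemma.
\end{proof}

\end{document}
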